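# Thompson Sampling Is Bayes-Optimal up to a Constant for Log-Concave Priors on Round Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that in the linear bandit on an ellipsoid with Gaussian noise, the Bayesian regret of Thompson sampling is at most a numerical constant times that of the Bayes-optimal policy. This holds for every centered log-concave prior, dimension, horizon and noise level. We also determine the optimal regret up to constants. On the ball of radius $r$, if no eigenvalue $\lambda_1\ge\dots\ge\lambda_d$ of the prior covariance exceeds half of the trace, it has order

$$\frac{r}{m}\sum_{i=1}^d (i\wedge T)\lambda_i+\sum_{i=1}^d\min\Big\{\frac{rT\lambda_i}{m},\ \sigma\sqrt T\Big\},$$

where $T$ is the horizon, $\sigma^2$ is the noise variance, and $m^2$ is the expected squared norm of the coefficient vector. A second formula covers the remaining centered priors. Both extend to smooth, strongly convex action sets. The upper bounds rest on a new "spectral potential" lemma, and the lower bounds use the resolution of Bourgain's slicing problem.

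## 1 Introduction

A player in a linear bandit faces an unknown vector $\theta_\star\in\mathbb R^d$, drawn from a prior $\rho$. In round $t=0,1,\dots$ the player selects $A_t$ from a compact set $\mathcal A\subset\mathbb R^d$ and observes

$$R_{t+1}=\theta_\star^\top A_t+W_{t+1},\tag{1}$$

where the noise variables are i.i.d. with mean zero and variance $\sigma^2$. Write

$$h(\theta)=\max_{a\in\mathcal A}\theta^\top a,\qquad a_\star(\theta)\in\operatorname*{argmax}_{a\in\mathcal A}\theta^\top a .$$

Given the history $H_t=(A_0,R_1,\dots,A_{t-1},R_t)$, Thompson sampling (Thompson, 1933) draws $\hat\theta_t$ from the posterior and plays $A_t=a_\star(\hat\theta_t)$. The Bayesian regret of a policy $\pi$ is

$$\mathrm{Regret}^\pi(T)=\sum_{t=0}^{T-1}\mathbb E\big[h(\theta_\star)-\theta_\star^\top A_t\big].\tag{2}$$

We write $\mathrm{Regret}(T)$ for the regret of Thompson sampling and $\mathrm{Regret}^\star(T)=\inf_\pi \mathrm{Regret}^\pi(T)$ for the Bayes-optimal regret.

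For the prior $\mathcal N(0,\Sigma_0)$, Gaussian noise, and actions of norm at most $r$, Zhu, Duchi and Van Roy (2026) prove

$$\mathrm{Regret}(T)=\tilde O\Big(\sigma d\sqrt T+dr\sqrt{\operatorname{tr}\Sigma_0}\Big).\tag{3}$$

They give two lower bounds on the ball, which show that (3) is nearly tight for well-spread spectra in most regimes. They also point out that their "burn-in" term is not matched prior by prior. For decaying spectra, the upper and lower bounds can be arbitrarily far apart.

This leaves two questions. What regret does a given prior force? And does Thompson sampling attain it, or can a policy that knows the horizon and solves the full dynamic program do much better?

We answer both on round action sets, and for log-concave priors as well as Gaussian ones. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the prior covariance $\Sigma_0$, let $m^2=\mathbb E\|\theta_\star\|^2$, and define

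$$\Phi(T)=\frac{r}{m}\sum_{i=1}^d (i\wedge T)\lambda_i+\sum_{i=1}^d\min\Big\{\frac{rT\lambda_i}{m},\ \sigma\sqrt T\Big\}.\tag{4}$$

On the ball of radius $r$ with Gaussian noise, we show that

$$c\,\Phi(T)\le \mathrm{Regret}^\star(T)\le\mathrm{Regret}(T)\le C\,\Phi(T)$$

with numerical constants $c,C>0$, for every log-concave prior, of any mean, that satisfies

$$\lambda_1\le\tfrac12\operatorname{tr}\Sigma_0 .\tag{5}$$

The upper bound (Section 2) follows from a potential inequality that tracks the spectrum of the posterior covariance (Section 3). The lower bound (Section 4) shows that no policy can exploit the shape of a log-concave prior to gain more than a constant factor. In Section 5 we find the regret of the centered priors that violate (5). It follows that Thompson sampling is within a constant factor of Bayes-optimal for every centered log-concave prior, at all horizons simultaneously (Corollary 3).

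**Related work.** We know of no earlier result that bounds the regret of Thompson sampling by a dimension-free multiple of the Bayes-optimal regret at all horizons, even for general Gaussian priors on the ball. The nearest results are the following.

- Rusmevichientong and Tsitsiklis (2010) show that the Bayes-optimal regret on the sphere has order $d\sqrt T$ for the prior $\mathcal N(0,I/d)$ and $T\ge d^2$. Deshpande and Montanari (2012) study this prior at shorter horizons.
- Russo and Van Roy (2014), Dong and Van Roy (2018), Kalkanlı and Özgür (2020), and Hamidi and Bayati (2022) prove Bayesian bounds of order $d\sqrt T$, up to logarithms, for Thompson sampling on general action sets. Gouverneur et al. (2024) remove the logarithm on the ball for a two-step variant.
- Abeille, Janz and Pike-Burke (2025) obtain frequentist regret $O(d\sqrt T\log T)$ for randomized exploration on smooth, strongly convex sets. Our geometric assumption is of the same kind. Zhang, Hadiji and Combes (2025) find the minimax regret on ellipsoids, and Gopalan (2027) attains $O(d\sqrt T)$ on general sets by randomized sampling. These are worst-case guarantees, and a particular prior may permit far smaller regret.
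- Sellke and Valiant (2026) prove the conjecture of Guha and Munagala (2014) that, with independent arms, Thompson sampling makes at most twice as many mistakes as any policy. We make the same kind of comparison, for regret and with dependent arms.
- Lai (1987) finds the long-horizon asymptotics of Bayes-optimal regret for finitely many arms. Singhvi, Zou and Bhattacharjee (2026) find exact high-dimensional limits when each round offers a fresh Gaussian pool of arms.

Zhu et al. (2026) is the starting point of this work. For centered Gaussian priors, the first sum in (4) is essentially their burn-in lower bound. We show that Thompson sampling attains it and that it persists for all log-concave priors.

## 2 Analysis

We begin with the class of action sets. Throughout, $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** Let $r>0$ and $\kappa\ge1$. A compact set $\mathcal A$ is *$(r,\kappa)$-round* if $h\ge0$ and the function $h^2/(2r^2)$ is $\kappa^{-1}$-strongly convex with a $\kappa$-Lipschitz gradient.

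The ball and the sphere of radius $r$ are $(r,1)$-round. Any convex body with the origin in its interior and a $C^2$ boundary of positive curvature is round for some $\kappa$.

We make three standing assumptions.

- **(A1)** The prior has a log-concave density, with mean $\mu_0$ and covariance $\Sigma_0$.
- **(A2)** The noise has a log-concave density, mean zero, and variance $\sigma^2>0$.
- **(A3)** The action set is $(r,\kappa)$-round.

The symbols $\lesssim,\gtrsim,\asymp$ and the letters $c,C$ involve positive constants that depend only on $\kappa$.

**Theorem 1.** *Assume (A1)–(A3) and (5). Then for every $T\ge1$, Thompson sampling satisfies $\mathrm{Regret}(T)\lesssim\Phi(T)$.*

The first sum in (4) is the burn-in: the $i$-th principal direction costs $r\lambda_i/m$ per round for about $i$ rounds. In the second sum, each direction is either never learned, at cost $rT\lambda_i/m$, or learned through the noise, at cost $\sigma\sqrt T$.

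We always have $\Phi(T)\le\sigma d\sqrt T+dr\sqrt{\operatorname{tr}\Sigma_0}$, and $\Phi(T)$ can be much smaller.

**Corollary 1.** *Assume (A1)–(A3) with $r=\sigma=1$, $d\ge2$, $\mu_0=0$, and $\lambda_i=\lceil i/2\rceil^{-2\alpha}$ for some $\alpha>1$. Then, with constants that also depend on $\alpha$,*

$$\mathrm{Regret}(T)\lesssim\Phi(T)\asymp\min\{d,\,T^{1/(4\alpha)}\}\sqrt T .$$

*Proof.* Condition (5) holds because $\lambda_1=\lambda_2$. Both $m$ and $\sum_i i\lambda_i$ have order one. Split the second sum in (4) at $i=T^{1/(4\alpha)}$. ∎

For the Gaussian prior with this spectrum, (3) gives $\tilde O(d\sqrt T)$, while the lower bounds of Zhu et al. (2026) are $O(1)$ until $T$ has order $d^{4\alpha}$.

### 2.1 Proof of Theorem 1

Dividing actions and rewards by $r$, we take $r=1$ in all proofs. We use three standard facts about log-concave random vectors. Their constants do not depend on the distribution or on $d$.

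- **(F1)** Log-concavity is preserved by affine maps, by independent products, and by conditioning on a convex set or on the value of a linear map (Prékopa, 1973). By Bayes' rule, every posterior given $H_t$ has a log-concave density.
- **(F2)** If $X$ is log-concave, $N$ is a seminorm and $0<p<q$, then $(\mathbb E N(X)^q)^{1/q}\le C_{p,q}(\mathbb E N(X)^p)^{1/p}$. If $X$ has a density, then $\mathbb P\big(\|X\|\le\delta(\mathbb E\|X\|^2)^{1/2}\big)\le C\delta$. Neither bound requires centering (Borell, 1974; Latała, 1999).
- **(F3)** A log-concave density $f$ on $\mathbb R^n$, $n\le3$, with mean zero and identity covariance satisfies $f(z)\le Ce^{-c\|z\|}$ everywhere and $f(z)\ge c$ for $\|z\|\le1/9$ (Lovász and Vempala, 2007; Kim and Samworth, 2016).

Let $\psi=\nabla(h^2/2)$. Roundness gives

$$(\psi(x)-\psi(y))^\top(x-y)\ge\kappa^{-1}\|x-y\|^2,\qquad\|\psi(x)-\psi(y)\|\le\kappa\|x-y\|.\tag{6}$$

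It also gives $\kappa^{-1}\|x\|^2\le h(x)^2\le\kappa\|x\|^2$, so actions have norm at most $\sqrt\kappa$. For $x\neq0$ the maximizer $a_\star(x)=\nabla h(x)$ is unique, and $\psi(x)=h(x)a_\star(x)$.

Write $\bar x=x/\|x\|$ and $L(x,a)=h(x)-x^\top a$. The triangle inequality gives

$$\|\bar x-\bar y\|\le2\|x-y\|/\|y\|.\tag{7}$$

**Lemma 1.** *For nonzero $x,y$ and $a\in\mathcal A$,*

1. $\|a_\star(x)-a_\star(y)\|\asymp\|\bar x-\bar y\|$;
2. $L(x,a)\gtrsim\|x\|\,\|a-a_\star(x)\|^2$;
3. $L(x,a_\star(y))\lesssim\|x\|\,\|\bar x-\bar y\|^2$.

*Proof.* We have $a_\star(x)=\psi(\bar x/h(\bar x))$, and $\psi$ is bi-Lipschitz by (6). The map $u\mapsto u/h(u)$ is Lipschitz on the unit sphere, and its inverse is Lipschitz by (7). This proves part 1.

For part 2, scale $x$ so that $h(x)=1$. For every vector $\delta$,

$$a^\top(x+\delta)\le\tfrac12+\tfrac12h(x+\delta)^2\le1+a_\star(x)^\top\delta+\tfrac\kappa2\|\delta\|^2 .$$

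Taking $\delta=(a-a_\star(x))/\kappa$ gives $L(x,a)\ge\|a-a_\star(x)\|^2/(2\kappa)$.

For part 3, optimality of $a_\star(y)$ gives $L(\bar x,a_\star(y))\le(\bar x-\bar y)^\top(a_\star(x)-a_\star(y))$. Now apply part 1. ∎

We let Thompson sampling run indefinitely, and we add the earlier samples $\hat\theta_s$, $s<t$, to $H_t$. This does not change the posterior. Write $\mathbb E_t=\mathbb E[\,\cdot\mid H_t]$, let $\mu_t$ and $\Sigma_t$ be the posterior mean and covariance, and set

$$v_t=\operatorname{tr}\Sigma_t,\qquad m_t^2=\mathbb E_t\|\theta_\star\|^2=\|\mu_t\|^2+v_t .$$

Given $H_t$, the action $A_t$ is independent of $\theta_\star$ and has the law of $a_\star(\theta_\star)$. Hence the conditional regret is

$$\Delta_t:=\mathbb E_tL(\theta_\star,A_t)=\mathbb E_t\big[(\theta_\star-\mu_t)^\top a_\star(\theta_\star)\big].$$

This gives $\Delta_t\lesssim\sqrt{v_t}$. If $\mu_t\ne0$, we may subtract $a_\star(\mu_t)$ from $a_\star(\theta_\star)$ inside the expectation, and Lemma 1 and (7) then give $\Delta_t\lesssim v_t/\|\mu_t\|$. Either $v_t$ or $\|\mu_t\|^2$ is at least $m_t^2/2$, so

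$$\Delta_t\lesssim v_t/m_t.\tag{8}$$

We treat the numerator and the denominator in turn.

#### 2.1.1 Controlling the posterior variance

For $\Sigma\succeq0$, let $\Lambda_k(\Sigma)$ be the sum of all but its $k$ largest eigenvalues, and abbreviate $\Lambda_k=\Lambda_k(\Sigma_0)$. Equivalently, $\Lambda_k(\Sigma)$ is the minimum of $\operatorname{tr}(P\Sigma)$ over orthogonal projections $P$ of rank $(d-k)_+$. Since $\mathbb E_t\Sigma_{t+1}\preceq\Sigma_t$, each $\Lambda_k(\Sigma_t)$ is a supermartingale. This includes $v_t=\Lambda_0(\Sigma_t)$.

The next lemma is our main tool. We prove it in Section 3.

**Lemma 2 (Spectral potential lemma).** *Assume (A1)–(A3), and let $g_t=\mathbb E_t[v_t-v_{t+2}]$. Under Thompson sampling, for all $t\ge0$ and $k\ge1$,*

$$v_t\lesssim\Lambda_k(\Sigma_t)+kg_t+\big(k^2\sigma^2m_t^2g_t\big)^{1/3}.\tag{9}$$

The inequality can be summed without a logarithmic loss.

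**Lemma 3.** *Under (A1)–(A3), for every $k\ge0$,*

$$\sum_{t<T}\mathbb Ev_t\lesssim\sum_{n=0}^{T-1}\Lambda_n+T\Lambda_k+k\sigma m\sqrt T .$$

*Proof.* The numbers $x_t=\mathbb Ev_t$ are positive and nonincreasing, and $x_0=\Lambda_0$. This settles $k=0$, so let $k\ge1$.

Put $\delta_t=x_t-x_{t+2}$. Take expectations in (9), using Hölder's inequality and $\mathbb Em_t^2=m^2$. For a constant $C_0\ge1$ and all $n\ge1$,

$$x_t\le C_0\big[\Lambda_n+n\delta_t+(n^2\sigma^2m^2\delta_t)^{1/3}\big].$$

Define the nonincreasing function $J(x)=\#\{n\ge0:3C_0\Lambda_n>x\}$. Then $J(x_t)\ge1$ and $3C_0\Lambda_{J(x_t)}\le x_t$. Taking $n=J(x_t)$ shows that every round satisfies one of

$$\text{(a)}\ \ x_t\lesssim J(x_t)\delta_t,\qquad\qquad\text{(b)}\ \ x_t^3\lesssim J(x_t)^2\sigma^2m^2\delta_t .$$

Let $\beta=k\sigma m$. The rounds with $x_t\le\max\{3C_0\Lambda_{k\wedge T},\,\beta/\sqrt T\}$ contribute at most $3C_0T(\Lambda_k+\Lambda_T)+\beta\sqrt T$, and $T\Lambda_T\le\sum_{n<T}\Lambda_n$. In all other rounds, $J(x_t)\le k\wedge T$ and $x_t>\beta/\sqrt T$.

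The intervals $(x_{t+2},x_t]$ cover each point at most twice. The remaining rounds of type (a) therefore contribute at most a constant times

$$\sum_t(J(x_t)\wedge T)\,\delta_t\le2\int_0^\infty(J(x)\wedge T)\,dx=6C_0\sum_{n<T}\Lambda_n .$$

The remaining rounds of type (b) have $x_t\lesssim\beta^2\delta_t/x_t^2$. They contribute at most a constant times

$$\beta^2\int_0^\infty\frac{dx}{\max\{x,\beta/\sqrt T\}^2}=2\beta\sqrt T.\qquad∎$$

#### 2.1.2 Controlling the posterior norm

Let $s_j=2^{-j}m$ for $j\ge0$, and define

$$\tau_j=\inf\{t:m_t\le s_j\},\qquad B_j=\{\tau_j<T\},\qquad U_j=\mathbb E\sum_{t<T}\Delta_t\mathbf 1\{\tau_j\le t<\tau_{j+1}\}.$$

Since $\tau_0=0$ and each $m_t$ is positive, $\mathrm{Regret}(T)=\sum_jU_j$.

For $\tau_j\le t<\tau_{j+1}$ we have $m_t>s_j/2$. From time $\tau_j$ onward, the algorithm is Thompson sampling with the current posterior as its prior. Applying (8) and Lemma 3 to that prior gives, for every $k\ge0$,

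$$U_j\lesssim\frac1{s_j}\,\mathbb E\Big[\mathbf 1_{B_j}\Big(\sum_{n=0}^{T-1}\Lambda_n(\Sigma_{\tau_j})+T\Lambda_k(\Sigma_{\tau_j})+k\sigma s_j\sqrt T\Big)\Big].\tag{10}$$

From now on we use coordinates in which $\Sigma_0=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Set

$$z_i=\frac{\theta_{\star,i}-\mu_{0,i}}{\sqrt{\lambda_i}},\qquad p_j=\max_i\mathbb E\big[(1+z_i^2)\mathbf 1_{B_j}\big].$$

Because $\Lambda_n(\Sigma_t)\le\sum_{i>n}\lambda_i\mathbb E_tz_i^2$,

$$\mathbb P(B_j)\le p_j,\qquad\mathbb E\big[\mathbf 1_{B_j}\Lambda_n(\Sigma_{\tau_j})\big]\le p_j\Lambda_n.\tag{11}$$

Condition (5) enters only through the following estimate.

**Lemma 4.** *Under (A1) and (5), $\mathbb P(\|\theta_\star\|\le s)\lesssim(s/m)^{3/2}$ for all $s>0$.*

*Proof.* We may assume $s\le m/2$. Let $S^2=\operatorname{tr}\Sigma_0$ and $\zeta_i=\theta_{\star,i}/\sqrt{\lambda_i}$.

The vector $(2\lambda_i/S^2)_i$ lies in $[0,1]^d$ and sums to $2$, so it is a convex combination of indicator vectors of pairs. Thus $2\|\theta_\star\|^2/S^2$ is a convex combination of the sums $\zeta_i^2+\zeta_l^2$ with $i\ne l$. Each pair $(\zeta_i,\zeta_l)$ has a bounded density by (F3). Jensen's inequality gives

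$$\mathbb P(\|\theta_\star\|\le s)\le e\,\mathbb Ee^{-\|\theta_\star\|^2/s^2}\le e\max_{i\ne l}\mathbb Ee^{-S^2(\zeta_i^2+\zeta_l^2)/(2s^2)}\lesssim(s/S)^2 .$$

This suffices if $S\ge m/2$. Otherwise $\|\mu_0\|\ge\sqrt3m/2$, and (F2) gives

$$\mathbb P(\|\theta_\star\|\le s)\le\mathbb P(\|\theta_\star-\mu_0\|\ge m/3)\lesssim(S/m)^6 .$$

Take the geometric mean of the two bounds with weights $3/4$ and $1/4$. ∎

#### 2.1.3 Finalizing the proof of Theorem 1

On $B_j$, the posterior at time $\tau_j$ gives probability at least $3/4$ to $\{\|\theta_\star\|\le2s_j\}$. Lemma 4 therefore yields $\mathbb P(B_j)\lesssim2^{-3j/2}$. By Hölder's inequality and (F2),

$$p_j\lesssim\mathbb P(B_j)^{5/6}\lesssim2^{-5j/4}.$$

We also have

$$\sum_{n=0}^{T-1}\Lambda_n=\sum_i(i\wedge T)\lambda_i,\qquad\min_{k\ge0}\big\{T\Lambda_k+k\sigma m\sqrt T\big\}=\sum_i\min\{T\lambda_i,\sigma m\sqrt T\}.$$

So (10), (11) and $s_j\le m$ give $U_j\lesssim2^jp_j\Phi(T)\lesssim2^{-j/4}\Phi(T)$. Summing over $j$ proves the theorem. ∎

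## 3 The spectral potential lemma

Elliptical potential arguments charge exploration to the growth of a log-determinant. They hold for any sequence of actions, and they usually cost a logarithm. Lemma 2 uses how Thompson sampling chooses its actions. It says that whenever $v_t$ exceeds a constant multiple of the spectral tail $\Lambda_k(\Sigma_t)$, the next two rounds reduce it in expectation by

$$g_t\gtrsim\min\Big\{\frac{v_t}{k},\ \frac{v_t^3}{k^2\sigma^2m_t^2}\Big\}.$$

The first rate produces the burn-in, and the second produces the $\sigma\sqrt T$ terms. The bound holds for all $k$ at once, which is why the algorithm adapts to the spectrum.

Several earlier ideas are related to the proof.

- Hamidi and Bayati (2022) bound the expected posterior covariance of a general prior by its linear update. Our first step uses the same comparison.
- Comparing a residual trace with a spectral tail is familiar from adaptive low-rank approximation, for instance randomly pivoted Cholesky (Chen et al., 2025).
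- Banerjee et al. (2023) and Güçlü, Bose and Birge (2026) relate regret on curved action sets to the smallest eigenvalue of the design matrix. Here many directions may never be learned, so we need the whole spectrum.
- Gouverneur et al. (2024) also work with pairs of rounds, after changing the algorithm to update only every second round. We pair rounds only in the analysis.

### 3.1 Proof of Lemma 2

We first show that a posterior sample leads to an action with a substantial component along the directions of large variance.

**Lemma 5.** *Let $X$ be log-concave with covariance $\Sigma$ and $v=\operatorname{tr}\Sigma>0$. For every $k\ge1$,*

$$v\lesssim\Lambda_k(\Sigma)+k^{2/3}\,\mathbb E\|\Sigma\psi(X)\|^{2/3}.$$

*Proof.* Let $\varepsilon>0$ be a small constant, to be chosen. We may assume $\Lambda_k(\Sigma)\le\varepsilon v$. Put $\eta=\varepsilon v/k$, and let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\eta$. Then

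$$\operatorname{tr}((I-P)\Sigma)\le\Lambda_k(\Sigma)+k\eta\le2\varepsilon v .$$

Let $X'$ be an independent copy of $X$, and set $Z=X-X'$ and $b=\psi(X)-\psi(X')$. By (6),

$$\kappa^{-1}\|Z\|^2\le b^\top Z\le\|Pb\|\,\|Z\|+\kappa\|Z\|\,\|(I-P)Z\|.$$

Since $\|Pb\|\le\|\Sigma b\|/\eta$, we obtain $\|Z\|\le\kappa\|\Sigma b\|/\eta+\kappa^2\|(I-P)Z\|$.

Raise this to the power $2/3$ and take expectations. Use (F2) on the left and Jensen's inequality on the last term. With constants independent of $\varepsilon$,

$$c\,v^{1/3}\le C\eta^{-2/3}\,\mathbb E\|\Sigma\psi(X)\|^{2/3}+C(\varepsilon v)^{1/3}.$$

Choose $\varepsilon$ so that the last term is at most half of the left side, and multiply by $(k\eta)^{2/3}$. ∎

Now fix $t$, and write

$$b=\psi(\hat\theta_t)=h(\hat\theta_t)A_t,\qquad b'=\psi(\hat\theta_{t+1}),\qquad N=\|\Sigma_{t+1}b'\|.$$

Condition on $H_{t+1}$ and $\hat\theta_{t+1}$. The best affine estimate of $\theta_\star$ from $R_{t+2}$ has mean squared error $v_{t+1}-G$, where

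$$G=\frac{N^2}{\sigma^2h(\hat\theta_{t+1})^2+b'^\top\Sigma_{t+1}b'} .$$

The posterior mean does at least as well, so $\mathbb E_tG\le\mathbb E_t[v_{t+1}-v_{t+2}]\le g_t$.

The preceding round controls the denominator, because it has already measured $b^\top\theta_\star$. By convexity,

$$b'^\top\Sigma_{t+1}b'\le b^\top\Sigma_{t+1}b+2N\|b'-b\|.$$

Set $B=\sigma^2h(\hat\theta_{t+1})^2+b^\top\Sigma_{t+1}b$. Then $N^2\le GB+2GN\|b'-b\|$, and hence

$$N\le\sqrt{GB}+2G\|b'-b\|.\tag{12}$$

The statistic $h(\hat\theta_t)R_{t+1}$ estimates $b^\top\theta_\star$ with error $h(\hat\theta_t)W_{t+1}$. Therefore $\mathbb E_t[b^\top\Sigma_{t+1}b]\le\sigma^2\mathbb E_th(\hat\theta_t)^2$. Given $H_t$, each of $\hat\theta_t$ and $\hat\theta_{t+1}$ has the law of $\theta_\star$. It follows that

$$\mathbb E_tB\le2\kappa\sigma^2m_t^2,\qquad\mathbb E_t\|b'-b\|^2\le4\kappa^2v_t .$$

Raising (12) to the power $2/3$ and applying Hölder's inequality gives

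$$\mathbb E_tN^{2/3}\lesssim(\sigma^2m_t^2g_t)^{1/3}+g_t^{2/3}v_t^{1/3}.$$

Finally, apply Lemma 5 to the posterior at time $t+1$ and take $\mathbb E_t$. Since $\mathbb E_tv_{t+1}\ge v_t-g_t$ and $\mathbb E_t\Lambda_k(\Sigma_{t+1})\le\Lambda_k(\Sigma_t)$,

$$v_t\le g_t+C\Lambda_k(\Sigma_t)+C(k^2\sigma^2m_t^2g_t)^{1/3}+C(kg_t)^{2/3}v_t^{1/3}.$$

By Young's inequality, the last term is at most $v_t/2+C'kg_t$. This proves (9). ∎

## 4 Tight lower bounds

For lower bounds we need small shifts of the noise to be hard to detect.

- **(A4)** For every $\delta\in\mathbb R$, the laws of $W_1+\delta$ and $W_1$ satisfy $\mathrm{KL}(W_1+\delta\,\|\,W_1)\le\kappa\delta^2/(2\sigma^2)$.

Gaussian noise satisfies (A4) with $\kappa=1$. Laplace and logistic noise satisfy it with $\kappa=2$.

For $s>0$, define

$$F(s)=\frac rs\sum_{i=2}^d(i\wedge T)\lambda_i+\sum_{i=2}^d\min\Big\{\frac{rT\lambda_i}{s},\ \sigma\sqrt T\Big\}.\tag{13}$$

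Thus $F(m)$ is $\Phi(T)$ without the terms for $i=1$. We prove the following theorem in Appendix A.

**Theorem 2.** *Assume (A1)–(A4). For every $T\ge1$ and every policy $\pi$,*

$$\mathrm{Regret}^\pi(T)\gtrsim F(m).$$

The theorem places no condition on the mean or the spectrum of the prior. Under (5) it matches Theorem 1.

**Corollary 2.** *Assume (A1)–(A4) and (5). For every $T\ge1$,*

$$\mathrm{Regret}^\star(T)\asymp\mathrm{Regret}(T)\asymp\Phi(T).$$

*Proof.* Condition (5) says that $\lambda_1\le\sum_{i\ge2}\lambda_i$. Hence $\lambda_1\wedge\ell\le\sum_{i\ge2}(\lambda_i\wedge\ell)$ for every $\ell>0$, and so $\Phi(T)\le2F(m)$. ∎

In particular, the rate in Corollary 1 is optimal under (A4).

The lower bounds of Rusmevichientong and Tsitsiklis (2010) and Zhu et al. (2026) balance the cost of exploring against the error that remains afterward, and ours does too. Their arguments use the explicit Gaussian posterior covariance, which has no counterpart here. A prior such as the uniform law on a polytope has sharp edges, and an adaptive policy might be able to exploit them.

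We rule this out by conditioning on an auxiliary observation $\theta_\star+\sqrt\ell Z$, with $Z$ standard Gaussian, as in stochastic localization (Eldan, 2013). This caps all later posterior variances at $\ell$, which limits what any round can achieve. The slicing theorem shows that the auxiliary observation leaves as much variance as it would under a Gaussian prior, up to a constant.

## 5 Generalization to priors with a dominant direction

When (5) fails, two new effects appear. The player must learn the sign of the dominant coordinate. Also, $\|\theta_\star\|$ is small often enough to change the order of the regret. For centered priors, both effects can be determined up to constants.

**Theorem 3.** *Assume (A1)–(A4), $\mu_0=0$, and $\lambda_1>\frac12\operatorname{tr}\Sigma_0$. Let $m_\perp^2=\sum_{i\ge2}\lambda_i$. For every $T\ge1$,*

$$\mathrm{Regret}^\star(T)\asymp\mathrm{Regret}(T)\asymp rm+\frac{\sigma^2}{rm}\log\Big(1+\frac{Tr^2m^2}{\sigma^2}\Big)+\frac1m\int_0^mF(m_\perp+s)\,ds.\tag{14}$$

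The proof is in Appendix B. Together with Corollary 2, it gives our main conclusion.

**Corollary 3.** *Let $\mathcal A$ be an invertible linear image of an $(r,\kappa)$-round set, and let the noise satisfy (A2) and (A4). For every centered log-concave prior density and every $T\ge1$,*

$$\mathrm{Regret}(T)\le C(\kappa)\,\mathrm{Regret}^\star(T).$$

*For ellipsoids centered at the origin and Gaussian noise, the constant is numerical. The same comparison holds when round $t$ is weighted by any nonincreasing sequence $\gamma_t\to0$, such as a geometric discount.*

*Proof.* If $\mathcal A=M\mathcal A'$, the problem is equivalent to the one on $\mathcal A'$ with parameter $M^\top\theta_\star$, which is again centered and log-concave. Apply Corollary 2 or Theorem 3. The weighted regret of any policy $\pi$ equals $\sum_{T\ge1}(\gamma_{T-1}-\gamma_T)\mathrm{Regret}^\pi(T)$, and Thompson sampling does not depend on $T$. ∎

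Two examples show that the hypotheses on the prior and the action set cannot simply be dropped.

**A prior that is not log-concave.** Take the unit ball, Gaussian noise, the uniform prior on $\{\pm e_1,\dots,\pm e_d\}$, and $T=\lfloor d/2\rfloor$. Thompson sampling plays only signed coordinate vectors, and it sees pure noise until it tries the correct coordinate. It does so within $T$ rounds with probability at most $T/d\le1/2$, so its regret is at least $T/2$.

On the other hand, one action with distinct positive coordinates identifies $\theta_\star$ with probability tending to one as $\sigma\to0$. The optimal regret therefore tends to $1$, and the ratio is at least of order $d$.

**Polytopes.** Let $[a,a']$ be an edge of a polytope $\mathcal A$, and let $u=(a-a')/\|a-a'\|$. Choose $\theta_0$ whose maximizers are exactly this edge. Choose $\delta>0$ so that no other vertex is optimal within distance $2\delta$ of $\theta_0$. Let the prior be uniform on the ball of radius $\delta$ about $\theta_0+(1-\varepsilon)\delta u$, and put $p=\mathbb P(u^\top\theta_\star<0)>0$.

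Always playing $a$ has regret at most $Tp\varepsilon\delta\|a-a'\|$. Thompson sampling plays $a'$ in the first round with probability $p$, independently of $\theta_\star$, so its regret is at least $p(1-\varepsilon)\delta\|a-a'\|$. The ratio diverges as $\varepsilon\to0$.

For $d\ge2$ this prior satisfies (5), so Corollary 2 fails on every polytope with at least two vertices. For $d=1$ and $\mathcal A=[-1,1]$, the example shows that Corollary 3 needs centering.

## 6 Conclusions

On round action sets, the covariance of a centered log-concave prior determines its Bayes-optimal regret up to a constant, and Thompson sampling attains that regret at every horizon. The cost of a diffuse prior is an explicit function of its spectrum. Knowing the horizon and planning optimally can reduce it by at most a constant factor.

Our constants are not optimized, and the best competitive ratio on the ball remains open. The results also assume that the player samples from the true posterior. We do not know whether Thompson sampling with a Gaussian prior of matching covariance stays within a constant of optimal for every centered log-concave prior.

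## Impact Statement

The results are theoretical, and we foresee no direct societal effects.

## Appendix A: Proof of Theorem 2

We take $r=1$ and $d\ge2$, since $F=0$ when $d=1$. By conditioning on its internal randomness, we may assume that the policy is deterministic. We need two more facts.

- **(F4)** Suppose the density of $X$ on an affine subspace is $e^{-\|x\|^2/(2\ell)}$ times a log-concave function. Then $\operatorname{Cov}X\preceq\ell I$ (Brascamp and Lieb, 1976). Applying this to exponential tilts gives $\mathbb Ee^{u^\top(X-\mathbb EX)}\le e^{\ell\|u\|^2/2}$ for all $u$.
- **(F5)** (Slicing theorem.) A log-concave density $f$ on $\mathbb R^n$ with covariance $\Sigma$ satisfies $\sup f\le C^n/\sqrt{\det\Sigma}$ for a numerical constant $C$. This is due to Klartag and Lehec (2025), building on Guan (2024). Ball (1988) and Klartag (2006) give the passage from convex bodies to densities.

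By (F5), the differential entropy of such a density satisfies $\mathrm{Ent}(f)\ge\frac12\log\det\Sigma-Cn$.

For $0<\ell\le\lambda_2$, let $Y=\theta_\star+\sqrt\ell Z$, where $Z\sim\mathcal N(0,I)$ is independent of everything else. The policy does not see $Y$. Define

$$D=D(\ell)=\sum_{i=1}^d(\lambda_i\wedge\ell),\qquad\tilde\theta_i=\begin{cases}Y_i,&\lambda_i\ge\ell,\\ \mu_{0,i},&\lambda_i<\ell.\end{cases}$$

The error $\theta_\star-\tilde\theta$ is log-concave, so by (F2),

$$\mathbb E\|\theta_\star-\tilde\theta\|^2=D,\qquad\mathbb E\|\theta_\star-\tilde\theta\|^4\lesssim D^2.\tag{15}$$

The next lemma shows that this simple estimate is optimal up to a constant, even if we discard the direction of largest posterior variance. Bobkov and Madiman (2011) develop the entropic form of slicing, and Marsiglietti and Kostina (2018) use entropy bounds of this kind for rate-distortion problems.

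**Lemma 6.** *For $0<\ell\le\lambda_2$, we have $\mathbb E\,\Lambda_1(\operatorname{Cov}(\theta_\star\mid Y))\gtrsim D$.*

*Proof.* Put $\nu_i=\lambda_i\wedge\ell$, $\nu_{d+1}=0$, and $k=\#\{i:\lambda_i\ge\ell\}\ge2$. Let $\gamma_i$ be the expectation of the $i$-th largest eigenvalue of $\operatorname{Cov}(\theta_\star\mid Y)$. By (F4), $\gamma_1\le\ell=\nu_1$.

Gaussians maximize entropy for a given covariance, so

$$2I(\theta_\star;Y)\le\sum_{i=1}^d\log\Big(1+\frac{\lambda_i}\ell\Big)\le\sum_{i\le k}\log\frac{\lambda_i}{\nu_i}+\frac D\ell .$$

Fix $k\le n\le d$, and let $X$ consist of the first $n$ coordinates of $\theta_\star$. By (F5) and $I(X;Y)\le I(\theta_\star;Y)$,

$$2\,\mathrm{Ent}(X\mid Y)\ge\sum_{i\le n}\log\nu_i-Cn-\frac D\ell .$$

In the other direction, the Gaussian entropy bound, eigenvalue interlacing and Jensen's inequality give

$$2\,\mathrm{Ent}(X\mid Y)\le\sum_{i\le n}\log(2\pi e\gamma_i).$$

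Combining the two bounds and using $\gamma_1\le\nu_1$,

$$\sum_{i=2}^n\log\frac{\nu_i}{\gamma_i}\le Cn+\frac D\ell .$$

Multiply by $\nu_n-\nu_{n+1}\ge0$ and sum over $n=k,\dots,d$. Since $\nu_1=\dots=\nu_k=\ell$, this gives

$$\sum_{i\ge2}\nu_i\log\frac{\nu_i}{\gamma_i}\le(C+1)D .$$

Let $D'=\sum_{i\ge2}\nu_i\ge D/2$. By the log-sum inequality, the left side is at least $D'\log\big(D'/\sum_{i\ge2}\gamma_i\big)$. Hence $\sum_{i\ge2}\gamma_i\ge e^{-2(C+1)}D/2$. ∎

We also need to limit the effect of one scalar observation, however precise it is.

**Lemma 7.** *Let $(X,\xi)\in\mathbb R^d\times\mathbb R$ be jointly log-concave, with $\operatorname{Cov}X=\Sigma$ and $\operatorname{Var}\xi>0$. Then*

$$\mathbb E\big\|\mathbb E[X\mid\xi]-\mathbb EX\big\|^2\lesssim\|\Sigma\|_{\mathrm{op}},\qquad\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid\xi)\gtrsim\Lambda_1(\Sigma).$$

*Proof.* Center $X$ and standardize $\xi$. Write $X=\beta\xi+X'$ with $\beta=\mathbb E[\xi X]$. Then $X'$ is uncorrelated with $\xi$ and has covariance $\Sigma-\beta\beta^\top\succeq0$. In particular, $\|\beta\|^2\le\|\Sigma\|_{\mathrm{op}}$ and $\operatorname{tr}\operatorname{Cov}X'\ge\Lambda_1(\Sigma)$.

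For a unit vector $u$ with $s_u^2=\operatorname{Var}(u^\top X')>0$, fact (F3) applies to the pair $(\xi,u^\top X'/s_u)$. Let $f_\xi$ be the density of $\xi$. The upper density bound gives, for almost every $y$,

$$f_\xi(y)\,\mathbb E[(u^\top X')^2\mid\xi=y]\le C\|\Sigma\|_{\mathrm{op}}\,e^{-c|y|}.$$

This also holds when $s_u=0$. Apply Jensen's inequality and take the supremum over a countable dense set of $u$. The same bound then holds for $f_\xi(y)\|\mathbb E[X'\mid\xi=y]\|^2$. Integrating over $y$ and using $\|\beta\|^2\le\|\Sigma\|_{\mathrm{op}}$ proves the first claim.

The density of the pair is bounded below on $[-1/20,1/20]^2$, so $\mathbb E\operatorname{Var}(u^\top X'\mid\xi)\ge cs_u^2$. Summing over an orthonormal basis proves the second claim. ∎

### A.1 The burn-in term

We first bound the regret of a single action. If $X$ has a log-concave density, then for every $a\in\mathcal A$,

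$$\mathbb EL(X,a)\gtrsim\frac{\Lambda_1(\operatorname{Cov}X)}{(\mathbb E\|X\|^2)^{1/2}}.\tag{16}$$

To see this, let the unit vector $u$ minimize $\|a_\star(u)-a\|$. Then $\|a_\star(x)-a_\star(u)\|\le2\|a_\star(x)-a\|$ for every $x\ne0$. With $P=I-uu^\top$, Lemma 1 gives

$$L(x,a)\gtrsim\|x\|\,\|\bar x-u\|^2\ge\|Px\|^2/\|x\| .$$

By Cauchy–Schwarz, $\mathbb EL(X,a)\gtrsim(\mathbb E\|PX\|)^2/\mathbb E\|X\|$. Now (16) follows from (F2) and $\mathbb E\|PX\|^2\ge\Lambda_1(\operatorname{Cov}X)$.

Fix a round $t$. Let $K\ge2$ be a large integer constant, and set $n=K(t+1)$. Suppose $n\le d$ and take $\ell=\lambda_n$, so that $D=n\ell+\Lambda_n$.

Write $\Gamma_s=\operatorname{Cov}(\theta_\star\mid Y,H_s)$. By (F4), $\Gamma_s\preceq\ell I$ for every $s$. Given $(Y,H_s)$, the pair $(\theta_\star,R_{s+1})$ is log-concave. The first claim of Lemma 7 and the law of total variance show that each round reduces $\mathbb E\operatorname{tr}\Gamma_s$ by at most $C\ell$. By Lemma 6, for $K$ large enough,

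$$\mathbb E\Lambda_1(\Gamma_t)\ge\mathbb E\operatorname{tr}\Gamma_t-\ell\ge cD-(Ct+1)\ell\ge cD/2 .$$

Let $M^2=\mathbb E[\|\theta_\star\|^2\mid Y,H_t]$. Since $\operatorname{tr}\Gamma_t\le\mathbb E[\|\theta_\star-\tilde\theta\|^2\mid Y,H_t]$, the bounds (15) give $\mathbb E[\Lambda_1(\Gamma_t)M]\lesssim Dm$. Apply (16) given $(Y,H_t)$, and then use Cauchy–Schwarz:

$$\mathbb EL(\theta_\star,A_t)\gtrsim\mathbb E\frac{\Lambda_1(\Gamma_t)}{M}\ge\frac{(\mathbb E\Lambda_1(\Gamma_t))^2}{\mathbb E[\Lambda_1(\Gamma_t)M]}\gtrsim\frac Dm\ge\frac{\Lambda_{K(t+1)}}m .$$

The resulting bound is trivial when $n>d$. In round $0$, (16) also gives regret $\gtrsim\Lambda_1/m$. Since $\Lambda_j$ is nonincreasing in $j$,

$$\mathrm{Regret}^\pi(T)\gtrsim\frac1m\Big(\Lambda_1+\sum_{t=1}^T\Lambda_{Kt}\Big)\ge\frac1{Km}\sum_{j=1}^T\Lambda_j\gtrsim\frac1m\sum_{i\ge2}(i\wedge T)\lambda_i.\tag{17}$$

### A.2 The noise term

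Let $\ell_0=\min\{\lambda_2,\sigma m/\sqrt T\}$. The second sum in $F(m)$ is at most $TD(\ell_0)/m$.

Let $\varepsilon\in(0,1)$ be a small constant, to be chosen last. Define $\ell$ by $D(\ell)=\varepsilon D(\ell_0)$. The function $D(\cdot)$ is concave, vanishes at zero, and is strictly increasing on $[0,\lambda_1]$, so $\ell\le\varepsilon\ell_0$. Writing $D=D(\ell)$, we have

$$D\le\varepsilon m^2,\qquad T\ell^2\le\varepsilon^2\sigma^2m^2.\tag{18}$$

It suffices to prove $\mathrm{Regret}^\pi(T)\gtrsim TD/m$. The constants below do not depend on $\varepsilon$, provided that it is small enough.

**The conditioning.** The action $a_0=a_\star(\tilde\theta)$ is nearly optimal, so its mean reward can be learned cheaply. We condition on that reward as well. Define

$$\xi=a_0^\top\theta_\star,\qquad\mathcal G=\sigma(Y,\xi),\qquad v=\operatorname{tr}\operatorname{Cov}(\theta_\star\mid\mathcal G),\qquad w=\mathbb E\big[\|\theta_\star-\tilde\theta\|^2\mid\mathcal G\big].$$

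Lemma 6 and the second claim of Lemma 7, applied given $Y$, show that $\mathbb Ev\ge4c_1D$ for a constant $c_1>0$. Also $v\le w$, and (15) gives $\mathbb Ew=D$ and $\mathbb Ew^2\lesssim D^2$. By the Paley–Zygmund inequality, $\mathbb P(v\ge2c_1D)\ge p$ for a constant $p>0$.

For a constant $K\ge2$, consider the $\mathcal G$-measurable event

$$\mathcal E=\big\{v\ge2c_1D,\ \ w\le KD,\ \ m/K\le\|\tilde\theta\|\le Km\big\}.$$

The last condition holds whenever $2m/K\le\|\theta_\star\|\le Km/2$ and $\|\theta_\star-\tilde\theta\|\le m/K$. Thus (F2), Markov's inequality and (18) give

$$\mathbb P(\mathcal E)\ge p-C/K-K^2\varepsilon .$$

Fix $K$ large. Then $\mathbb P(\mathcal E)\ge p/2$ for all small $\varepsilon$.

For the rest of the proof we condition on an outcome of $\mathcal G$ in $\mathcal E$. All expectations and information quantities refer to this conditional law. Let $\mathcal R=\sum_{t<T}\mathbb EL(\theta_\star,A_t)$. Since $L\ge0$, it is enough to show $\mathcal R\gtrsim TD/m$. We may therefore assume $\mathcal R\le TD/m$.

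The vector $\theta_\star$ now lies in the hyperplane $\{x:a_0^\top x=\xi\}$, and (F4) applies to its law and to all its posteriors. We have $h(\tilde\theta)\gtrsim m$ and

$$|\xi-h(\tilde\theta)|=|a_0^\top(\theta_\star-\tilde\theta)|\le\sqrt{\kappa w}\le\sqrt{\kappa K\varepsilon}\,m .$$

Here the first inequality holds because the left side is $\mathcal G$-measurable. For small $\varepsilon$, the hyperplane thus has distance $\gtrsim m$ from the origin. In particular, $\|\theta_\star\|\gtrsim m$ almost surely.

**Small regret limits learning.** Lemma 1 and (7) give

$$\|A_t-a_0\|^2\le2\|A_t-a_\star(\theta_\star)\|^2+2\|a_\star(\theta_\star)-a_0\|^2\lesssim\frac{L(\theta_\star,A_t)}m+\frac{\|\theta_\star-\tilde\theta\|^2}{m^2}.$$

Hence $\sum_{t<T}\mathbb E\|A_t-a_0\|^2\lesssim TD/m^2$.

Because $a_0^\top\theta_\star$ is constant, (F4) gives $\operatorname{Var}(A_t^\top\theta_\star\mid H_t)\le\ell\|A_t-a_0\|^2$. The information gained in one round is at most the expected divergence of the reward law from the noise law shifted by $\mathbb E[A_t^\top\theta_\star\mid H_t]$. By (A4) and the chain rule,

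$$I(\theta_\star;H_T)\le\frac{\kappa}{2\sigma^2}\sum_{t<T}\mathbb E\operatorname{Var}(A_t^\top\theta_\star\mid H_t)\lesssim\frac{\ell TD}{\sigma^2m^2}.$$

The sub-Gaussian bound in (F4) and the variational formula for relative entropy now give

$$\mathbb E\big\|\mathbb E[\theta_\star\mid H_T]-\mathbb E\theta_\star\big\|^2\le2\ell\,I(\theta_\star;H_T)\lesssim\varepsilon^2D,$$

where the last step uses (18). Fix $\varepsilon$ small enough that the left side is at most $c_1D$. By the law of total variance,

$$\mathbb E\operatorname{tr}\operatorname{Cov}(\theta_\star\mid H_t)\ge c_1D\qquad\text{for all }t\le T.\tag{19}$$

**The remaining variance forces regret.** Fix $t<T$. Let $\theta'$ be a conditionally independent copy of $\theta_\star$ given $H_t$, and put $Q=\|\theta_\star-\theta'\|$.

By (19), $\mathbb EQ^2\ge2c_1D$. By (F2), $\mathbb EQ^4\lesssim w^2\lesssim D^2$. Hölder's inequality then gives

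$$\mathbb EQ\ge(\mathbb EQ^2)^{3/2}/(\mathbb EQ^4)^{1/2}\gtrsim\sqrt D .$$

The line through $\theta_\star$ and $\theta'$ lies in the hyperplane, so it has distance $\gtrsim m$ from the origin. Computing the area of the triangle with vertices $0,\theta_\star,\theta'$ in two ways gives

$$mQ\lesssim\|\theta_\star\|\,\|\theta'\|\,\|\bar\theta_\star-\bar\theta'\| .$$

By Lemma 1, $\|\bar\theta_\star-\bar\theta'\|^2\lesssim\big(L(\theta_\star,A_t)+L(\theta',A_t)\big)/m$. By (F2), $\mathbb E\|\theta_\star\|^4\lesssim\|\tilde\theta\|^4+w^2\lesssim m^4$. The pairs $(\theta_\star,A_t)$ and $(\theta',A_t)$ have the same law, so Cauchy–Schwarz yields

$$\sqrt D\lesssim\mathbb EQ\lesssim\sqrt{m\,\mathbb EL(\theta_\star,A_t)} .$$

Squaring and summing over $t$ gives $\mathcal R\gtrsim TD/m$. Together with (17), this proves Theorem 2. ∎

## Appendix B: Proof of Theorem 3

Take $r=1$. Write $\theta_\star=(x,y)$, where $x$ is the first coordinate and $y\in\mathbb R^{d-1}$. We have $m^2=\lambda_1+m_\perp^2$ and $\lambda_1>m^2/2$. By (13), $F(s)$ is nonincreasing and $sF(s)$ is nondecreasing. When $d=1$, all terms involving $y$, $m_\perp$ or $F$ vanish.

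### B.1 The upper bound

We use the notation of Section 2.1. The bounds (8)–(11) do not require (5).

**A sharper bound on one round.** Let $w_t=\mathbb E_t\|y\|^2$. We claim that

$$\Delta_t\lesssim\frac{w_t}{m_t}+\frac{v_t^3}{m_t^5}.\tag{20}$$

If $w_t+v_t\ge m_t^2/2$, this follows from $\Delta_t\lesssim m_t$. Otherwise $\mu_{t,1}^2\ge m_t^2-w_t-v_t\ge m_t^2/2$. Let $e=\operatorname{sign}(\mu_{t,1})e_1$.

On the event $|x-\mu_{t,1}|\le|\mu_{t,1}|/2$, inequality (7) gives $\|\bar\theta_\star-e\|\lesssim\|y\|/m_t$. By (F2), the complement has posterior probability $\lesssim v_t^6/m_t^{12}$. Using (F2) again,

$$\mathbb E_t\|\bar\theta_\star-e\|^4\lesssim\frac{w_t^2}{m_t^4}+\frac{v_t^6}{m_t^{12}} .$$

The sample $\hat\theta_t$ has the same conditional law as $\theta_\star$. Part 3 of Lemma 1 and Cauchy–Schwarz therefore give $\Delta_t\lesssim m_t(\mathbb E_t\|\bar\theta_\star-e\|^4)^{1/2}$. This proves (20).

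Now cube (9) with $k=1$, and use $\Lambda_1(\Sigma_t)\le w_t\le m_t^2$ and $g_t\le m_t^2$. Substituting in (20) gives

$$\Delta_t\lesssim\frac{w_t}{m_t}+\Big(\frac1{m_t}+\frac{\sigma^2}{m_t^3}\Big)g_t.\tag{21}$$

**The regret at one scale.** We next show that

$$U_j\lesssim p_j\big[s_j+\min\{Ts_j,\sigma^2/s_j\}+F(s_j)\big].\tag{22}$$

Suppose first that $\lambda_2\ge\sigma s_j/\sqrt T$. Use (10) with $k=\#\{i:\lambda_i\ge\sigma s_j/\sqrt T\}\ge2$. Bound $\Lambda_0(\Sigma_{\tau_j})$ by $s_j^2$, and bound the other spectral tails by (11). Since $k\le2(k-1)$, we get $U_j\lesssim p_j[s_j+F(s_j)]$.

Otherwise $F(s_j)\ge Tm_\perp^2/s_j$. The process $w_t$ is a martingale, and $\mathbb E[\mathbf 1_{B_j}w_{\tau_j}]\le p_jm_\perp^2$. On $B_j$, telescoping gives

$$\mathbb E_{\tau_j}\sum_{t\ge\tau_j}g_t\le2v_{\tau_j}\le2s_j^2 .$$

Summing (21) over the rounds counted in $U_j$, where $m_t>s_j/2$, gives

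$$U_j\lesssim p_j\big[Tm_\perp^2/s_j+s_j+\sigma^2/s_j\big].$$

By (8) and the supermartingale property of $v_t$, we also have $U_j\lesssim p_jTs_j$. These bounds prove (22).

**The weight of each scale.** On $B_j$, the posterior probability at time $\tau_j$ that $\|\theta_\star\|>Ks_j$ is at most $K^{-2}$. By Cauchy–Schwarz and (F2), for a large constant $K$ this event carries at most half of $\mathbb E_{\tau_j}[1+z_i^2]$. Hence

$$p_j\le2\max_i\mathbb E\big[(1+z_i^2)\mathbf 1\{\|\theta_\star\|\le Ks_j\}\big]\lesssim\max_i\mathbb E\big[(1+z_i^2)e^{-\|\theta_\star\|^2/s_j^2}\big].$$

For $d\ge2$, the variable $\|\theta_\star\|^2$ is a convex combination of the variables $\lambda_1z_1^2+m_\perp^2z_l^2$ with $l\ge2$. Apply Jensen's inequality, and then apply the upper bound in (F3) to the distinct variables among $z_1,z_l,z_i$. This gives

$$p_j\lesssim\frac{s_j}m\cdot\frac{s_j}{s_j+m_\perp}.\tag{23}$$

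For $d=1$, (23) follows directly from (F3).

By (23) and the two monotonicity properties of $F$,

$$p_jF(s_j)\lesssim\frac{s_j}mF(m_\perp+s_j)\le\frac2m\int_{s_j/2}^{s_j}F(m_\perp+s)\,ds .$$

The other terms of (22) sum to at most a constant times

$$\frac1m\sum_{j\ge0}\big(s_j^2+\min\{Ts_j^2,\sigma^2\}\big)\lesssim m+\frac{\sigma^2}m\log\Big(1+\frac{Tm^2}{\sigma^2}\Big).$$

Summing (22) over $j$ proves the upper bound in (14).

### B.2 The lower bound

Fix a policy $\pi$. We bound each term of (14) by a constant times its regret.

**The first term.** The action $A_0$ is independent of the centered vector $\theta_\star$. Round $0$ therefore has regret $\mathbb Eh(\theta_\star)\gtrsim m$, by (F2).

**The integral.** For $0<s\le m/32$, define the slabs $E_s^\pm=\{s/2<\pm x\le s\}$. By (F3), $\mathbb P(E_s^\pm)\asymp s/m$.

Let $\zeta$ be any linear functional of $y$ with unit variance. Fact (F3) applies to $(z_1,\zeta)$. So, given $E_s^\pm$, the density of $(\pm x/s,\zeta)$ is at most $Ce^{-c|\zeta|}$, and it is at least $c$ on $(1/2,1]\times[-1/20,1/20]$. Since $\zeta$ was arbitrary,

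$$\mathbb E\big[\|y\|^2\mid E_s^\pm\big]\lesssim m_\perp^2,\qquad\operatorname{Cov}(\theta_\star\mid E_s^\pm)\succeq c\operatorname{diag}(s^2,\lambda_2,\dots,\lambda_d).\tag{24}$$

Let $d\ge2$ and $s\ge m_\perp/64$. The prior conditioned on $E_s^+$ is log-concave. By (24), its second moment is $\lesssim s^2$, and for $i\ge2$ its $i$-th covariance eigenvalue is $\gtrsim\lambda_i$. Theorem 2 shows that the regret of $\pi$ given $E_s^+$ is $\gtrsim F(s)$.

The slabs $E_{s_j}^+$ are disjoint. Writing $\mathcal J=\{j\ge5:s_j\ge m_\perp/64\}$, we obtain

$$\mathrm{Regret}^\pi(T)\gtrsim\frac1m\sum_{j\in\mathcal J}s_jF(s_j)\gtrsim\frac1m\int_0^mF(m_\perp+s)\,ds.\tag{25}$$

For the last step, note that $5\in\mathcal J$ and that the smallest $s_j$ with $j\in\mathcal J$ is at most $m_\perp$. Split the integral at the points $s_j$, $j\in\mathcal J$, and use that $F$ is nonincreasing.

**The logarithm.** Let $q_t=\min\{m^2/32^2,\ \sigma^2/(t+1)\}$. Fix a round $t$ with $q_t\ge m_\perp^2$, and put $s=\sqrt{q_t}$. By (24) and Markov's inequality, for a large constant $K$ both sets

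$$G^\pm=E_s^\pm\cap\{\|y\|\le Ks\}$$

have prior probability $\gtrsim s/m$.

Take $\theta\in G^+$ and $\theta'\in G^-$. Both have norm $\asymp s$, and $\|\bar\theta-\bar\theta'\|\ge1/(K+1)$. By Lemma 1,

$$L(\theta,a)+L(\theta',a)\gtrsim s\qquad\text{for every }a\in\mathcal A .$$

Let $P_\theta$ and $P_{\theta'}$ be the laws of $(H_t,A_t)$ under the two parameters. By (A4), $\mathrm{KL}(P_\theta\|P_{\theta'})\lesssim ts^2/\sigma^2\le1$. The Bretagnolle–Huber inequality states that

$$\int\min\{dP_\theta,dP_{\theta'}\}\ge\tfrac12e^{-\mathrm{KL}(P_\theta\|P_{\theta'})}.$$

The expected regrets in round $t$ under $\theta$ and $\theta'$ therefore sum to $\gtrsim s$. Averaging over $G^+\times G^-$ shows that round $t$ has Bayesian regret $\gtrsim s^2/m=q_t/m$.

The rounds with $q_t<m_\perp^2$ satisfy

$$\sum_{t<T:\ q_t<m_\perp^2}q_t\le\sum_{t<T}\min\Big\{m_\perp^2,\frac{\sigma^2}{t+1}\Big\}\le\min\big\{Tm_\perp^2,\ 2\sigma m_\perp\sqrt T\big\}\le2mF(m),$$

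and $F(m)\lesssim\mathrm{Regret}^\pi(T)$ by Theorem 2. Hence $\sum_{t<T}q_t\lesssim m\,\mathrm{Regret}^\pi(T)$. Finally,

$$\sigma^2\log\Big(1+\frac{Tm^2}{\sigma^2}\Big)=\int_0^T\frac{\sigma^2m^2}{\sigma^2+um^2}\,du\lesssim m^2+\sum_{t<T}q_t\lesssim m\,\mathrm{Regret}^\pi(T).$$

Together with the bound on the first term and (25), this proves the lower bound in (14). ∎
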